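\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\Dist}{\mathrm{Dist}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Critical Batch Size Theorem\\ for SGD, Momentum, and Adam}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka (2022) bounded a variational inequality measure for stochastic gradient descent (SGD), the momentum method (Momentum), and Adam by $C_1/K+C_2/b+C_3$, where $K$ is the number of steps and $b$ is the batch size. From this bound he obtained a critical batch size that minimizes the resulting stochastic first-order oracle (SFO) complexity. We give a self-contained proof of his theorem, about one page long, with the same hypotheses and the same $C_1,C_2,C_3$. The cases of Momentum and Adam, which occupy most of the original proof, follow from one application of the Cauchy--Schwarz inequality. The case of SGD is the classical telescoping argument, and the statements on batch size reduce to $t+1/t\geq 2$. We also correct a factor of two in the printed minimum of the SFO complexity. The proof shows that the bounds for Momentum and Adam follow from the boundedness assumptions alone, whatever the update rule.

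\section{Introduction}\label{sec:1}

\subsection{Background}\label{subsec:1.1}
The cost of training with SGD \cite{robbins}, Momentum \cite{polyak}, or Adam \cite{adam} depends on the batch size $b$. The experiments in \cite{shallue,zhang} found that the required number of steps $K$ falls roughly like $1/b$ up to a critical batch size, and more slowly afterwards. A model for this trade-off was proposed in \cite{mccandlish}.

In \cite{rational}, the number of steps was described by a rational function of $b$. In \cite{minimization}, the critical batch size was treated as the minimizer of the SFO complexity $Kb$, with a bound containing a term proportional to $\beta_1/(1-\beta_1)$, where $\beta_1$ is the momentum parameter. Bounds for Adam intended for $\beta_1$ near one were given in \cite{closetoone}. Our subject is the main result of \cite{iiduka}, Theorem 3.1 there, which combines these two directions for SGD, Momentum, and Adam.

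Other analyses of momentum lead to different statements. In \cite{alacaoglu}, a telescoping identity for the moving average of the gradients gives regret bounds for Adam-type methods with constant $\beta_1$ and decaying learning rates. In \cite{sato}, the measure used in \cite{iiduka} is studied for SGD and Momentum through the error of the search direction.

\subsection{Motivation}\label{subsec:1.2}
The proof in \cite{iiduka} for Momentum and Adam follows the dynamics of the optimizer, as do the proofs in \cite{minimization,closetoone}. It expands a squared distance, bounds the second moments of the momentum and of the search direction, and telescopes. For Adam, the norm changes at every step, and the telescoping is done coordinate by coordinate under a monotonicity assumption. The result is an estimate involving the previous momentum vector. Two more estimates transfer it to the current momentum vector and then to the gradient. We ask which of these steps the theorem needs.

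\subsection{Contribution}\label{subsec:1.3}
It needs none of them. Table \ref{table:1} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem \ref{thm:1}}\label{table:1}
\medskip
\begin{tabular}{p{2.2cm}p{7cm}p{4.8cm}}
\toprule
Part & Proof in \cite{iiduka} & This paper\\
\midrule
SGD & Classical telescoping & The same\\[1mm]
Momentum & Distance identity, induction on second moments, telescoping, two transfer estimates & Cauchy--Schwarz inequality\\[1mm]
Adam & As for Momentum, with varying norms, matrix square roots, and bounds on and monotonicity of $\hat{\bm v}_k$ & The same line as for Momentum\\[1mm]
Batch size & First and second derivatives of two rational functions & One substitution and $t+1/t\geq2$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Upper bounds for Momentum and Adam}
The theorem assumes $\|\nabla f(\bt_k)\|\leq G$ and $\|\bt_k-\bt\|\leq\Dist(\bt)$, and it bounds an average of the expectations of $\nabla f(\bt_k)^\top(\bt_k-\bt)$. Each of these inner products is at most $G\,\Dist(\bt)$. For both Momentum and Adam, the constant $C_3$ exceeds $2G\,\Dist(\bt)$, and so the bound follows.

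The Cauchy--Schwarz estimate itself appears in \cite{iiduka}, where it controls one error term. Our contribution is the observation that it already implies the whole bound. We know of no earlier proof along these lines. For SGD we claim nothing new: the argument is the standard one of \cite{zinkevich,nemirovski}, also used in \cite{iiduka}, and we write it out in full.

\subsubsection{Critical batch size}
After an affine change of variable from $b$ to $t>0$, the number of steps is a multiple of $1+1/t$ and the SFO complexity is a multiple of $2+t+1/t$. Monotonicity, convexity, the minimizer, and the minimum can all be read from these expressions.

The minimum is $4C_1C_2/(\epsilon-C_3)^2$, where $\epsilon$ is the precision. It is printed in \cite[Theorem 3.1(iii)]{iiduka} with $2$ in place of $4$. This is an arithmetic slip (Section \ref{subsec:3.2}), and the correct factor for the same rational function appears in \cite[Theorem 3.1]{rational} and \cite[Theorem 3.2]{minimization}. We prove the corrected value and all other assertions of the theorem.

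\section{Nonconvex Optimization and Deep Learning Optimizers}\label{sec:2}
We recall the setting of \cite{iiduka} and keep its notation.

\subsection{Nonconvex optimization in deep learning}
Write $\mathbb{N}=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be a possibly nonconvex expected or empirical loss. The equation $\nabla f(\bt^\star)=\bm0$ can be restated as the variational inequality $\nabla f(\bt^\star)^\top(\bt^\star-\bt)\leq0$ for all $\bt\in\mathbb{R}^d$. Accordingly, a random sequence $(\bt_k)_{k\in\mathbb{N}}$ is assessed by
\begin{align*}
\VI(K,\bt):=\frac1K\sum_{k=1}^K\E\left[\nabla f(\bt_k)^\top(\bt_k-\bt)\right].
\end{align*}

\subsection{Deep learning optimizers}

\subsubsection{Conditions}
The optimizers see $f$ through stochastic gradients $\mathsf{G}_\xi(\bt)$, subject to the following conditions.
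\begin{enumerate}
\item[(C1)] The loss $f$ is of class $C^1$.
\item[(C2)] The samples are mutually independent, and those drawn at step $k$ are independent of $\bt_0,\ldots,\bt_k$. For a constant $\sigma^2\geq0$, each sample $\xi$ drawn at step $k$ satisfies
\begin{align*}
\E_\xi[\mathsf{G}_\xi(\bt_k)]=\nabla f(\bt_k),\qquad
\E_\xi\left[\|\mathsf{G}_\xi(\bt_k)-\nabla f(\bt_k)\|^2\right]\leq\sigma^2.
\end{align*}
\item[(C3)] Step $k$ draws $b$ samples $\xi_{k,1},\ldots,\xi_{k,b}$ and forms
\begin{align*}
\bm g_k=\nabla f_{B_k}(\bt_k):=\frac1b\sum_{i\in[b]}\mathsf{G}_{\xi_{k,i}}(\bt_k).
\end{align*}
\end{enumerate}

\subsubsection{SGD, Momentum, and Adam}
Fix $\alpha>0$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$, and $\bt_0\in\mathbb{R}^d$. Starting from $\bm m_{-1}=\bm v_{-1}=\bm0$, put
\begin{align*}
\bm m_k&:=\beta_1\bm m_{k-1}+(1-\beta_1)\bm g_k,
&\hat{\bm m}_k&:=\bm m_k/(1-\beta_1^{k+1}),\\
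\bm v_k&:=\beta_2\bm v_{k-1}+(1-\beta_2)(g_{k,i}^2)_{i=1}^d,
&\hat{\bm v}_k&:=\bm v_k/(1-\beta_2^{k+1}).
\end{align*}
The three update rules are
\begin{align*}
\bt_{k+1}:=
\begin{cases}
\bt_k-\alpha\bm g_k&\text{(SGD)},\\
\bt_k-\alpha\hat{\bm m}_k&\text{(Momentum)},\\
\bt_k-\alpha\,\mathsf{diag}(\hat v_{k,i}^{-1/2})\,\hat{\bm m}_k&\text{(Adam)}.
\end{cases}
\end{align*}
The appendix of \cite{iiduka} treats Momentum with $\bm m_k$ in place of $\hat{\bm m}_k$. Our proof covers both versions.

\subsubsection{Assumptions}
The following bounds are assumed to hold almost surely for every $k\in\mathbb{N}$.
\begin{enumerate}
\item[(A1)] $\|\nabla f(\bt_k)\|\leq G$ and $\|\bm g_k\|\leq B$, for constants $G,B>0$.
\item[(A2)] $\|\bt_k-\bt\|\leq\Dist(\bt)$ for each $\bt\in\mathbb{R}^d$, where $\Dist(\bt)>0$ is a constant.
\end{enumerate}
For Adam, \cite{iiduka} also imposes a monotonicity condition originating in \cite{reddi}:
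\begin{align}\label{mono}
\hat v_{k+1,i}\geq\hat v_{k,i}\qquad(k\in\mathbb{N},\ i\in[d]).
\end{align}
The bound for Adam involves
\begin{align*}
M:=\sup_{k,i}g_{k,i}^2,\qquad
D(\bt):=\sup_{k,i}(\theta_{k,i}-\theta_i)^2,\qquad
v_*:=\inf_{k,i}v_{k,i}.
\end{align*}
As in \cite{iiduka}, these are regarded as constants, with $v_*>0$. Only their signs matter in our proof.

\section{Our Results}\label{sec:3}
We now state \cite[Theorem 3.1]{iiduka}, with the minimum in (iii) corrected. The complete proof is in Appendix \ref{app}. Define
\begin{align}\label{h}
h(\beta_1):=\Dist(\bt)\left\{\frac{G(1-\beta_1)}{\beta_1}
+2\sqrt{\sigma^2+G^2}\left(\frac1{\beta_1}+2(1-\beta_1)\right)\right\}.
\end{align}

\begin{thm}\label{thm:1}
Run SGD, Momentum, or Adam, and assume (C1)--(C3), (A1), and (A2). Fix $\bt\in\mathbb{R}^d$, and define $C_1,C_2,C_3$ by
\begin{align*}
\begin{array}{l|ccc}
&C_1&C_2&C_3\\ \hline
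\rule{0pt}{5ex}\text{SGD}
&\dfrac{\E[\|\bt_1-\bt\|^2]}{2\alpha}
&\dfrac{\sigma^2\alpha}{2}
&\dfrac{G^2\alpha}{2}\\[3ex]
\text{Momentum}
&\dfrac{\E[\|\bt_1-\bt\|^2]}{2\alpha\beta_1}
&\dfrac{\sigma^2\alpha}{2\beta_1}
&\dfrac{G^2\alpha}{2\beta_1}+h(\beta_1)\\[3ex]
\text{Adam}
&\dfrac{dD(\bt)\sqrt M}{2\alpha\beta_1\sqrt{1-\beta_2}}
&\dfrac{\sigma^2\alpha}{2\sqrt{v_*}\beta_1(1-\beta_1)}
&\dfrac{G^2\alpha}{2\sqrt{v_*}\beta_1(1-\beta_1)}+h(\beta_1)
\end{array}
\end{align*}

{\em (i) [Upper bound]} Every integer $K\geq1$ satisfies
\begin{align}\label{bound}
\VI(K,\bt)\leq\frac{C_1}{K}+\frac{C_2}{b}+C_3.
\end{align}

{\em (ii) [Number of steps]} Let $\epsilon>0$ and $b>C_2/(\epsilon-C_3)>0$, and put
\begin{align}\label{K}
K(b):=\frac{C_1b}{(\epsilon-C_3)b-C_2}.
\end{align}
Then $\VI(K,\bt)\leq\epsilon$ for every positive integer $K\geq K(b)$. On this range of $b$, the function $K(b)$ is convex and monotone decreasing.

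{\em (iii) [SFO complexity]} On the same range, $K(b)b$ is convex and attains its minimum at
\begin{align}\label{cbs}
b^\star:=\frac{2C_2}{\epsilon-C_3},\qquad\text{where}\qquad
K(b^\star)b^\star=\frac{4C_1C_2}{(\epsilon-C_3)^2}.
\end{align}
\end{thm}

As in \cite{iiduka}, the assertions about the functions $K(b)$ and $K(b)b$ treat $b$ as a real variable and hold $C_1,C_2,C_3$ fixed, and ``decreasing'' is meant in the weak sense. Condition \eqref{mono} is omitted from the hypotheses because the proof does not use it.

\subsection{Upper bounds for Momentum and Adam}\label{subsec:3.1}
For these two optimizers, the proof gives the stronger inequality
\begin{align}\label{strong}
\VI(K,\bt)\leq G\,\Dist(\bt)<\tfrac12h(\beta_1)\qquad(K\geq1).
\end{align}
It therefore also gives the refined estimate for Adam in \cite[(3.6)]{iiduka}, whose right-hand side is $h(\beta_1)$ plus nonnegative terms. It applies unchanged if $\sqrt{\sigma^2+G^2}$ in \eqref{h} is replaced by the smaller quantity $\sqrt{\sigma^2/b+G^2}$ that occurs inside the original proof.

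Inequality \eqref{strong} holds for every sequence satisfying (A1) and (A2), and this limits what can be inferred from the theorem. Although $h(\beta_1)$ decreases as $\beta_1\to1$, its limit is $2\Dist(\bt)\sqrt{\sigma^2+G^2}$. No choice of $\alpha$, $\beta_1$, $\beta_2$, $b$, or $K$ brings the right-hand side of \eqref{bound} down to the bound $G\,\Dist(\bt)$ supplied by the assumptions. Hence \eqref{bound} alone does not establish an advantage of hyperparameters close to one.

For SGD, $C_3=G^2\alpha/2$ can be much smaller than $G\,\Dist(\bt)$, and the proof does use the update rule.

\subsection{Critical batch size}\label{subsec:3.2}
The correction in \eqref{cbs} can be checked directly. At $b=b^\star$, the denominator of \eqref{K} equals $C_2$, so
\begin{align*}
K(b^\star)b^\star=\frac{C_1(b^\star)^2}{C_2}=\frac{4C_1C_2}{(\epsilon-C_3)^2}.
\end{align*}
The value printed in \cite{iiduka} is thus incorrect whenever $C_1>0$. The formula for $b^\star$ is unaffected.

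The quantity $K(b)$ is a sufficient number of steps, and $b^\star$ minimizes the cost certified by \eqref{bound}. For Momentum and Adam, part (ii) requires $\epsilon>C_3$, and \eqref{strong} shows that such a precision is already reached at $K=1$. The critical batch sizes observed for these optimizers in \cite{shallue,zhang,iiduka} are experimental findings that do not depend on this bound.

\section{Conclusion and Future Work}
The critical batch size theorem of \cite{iiduka} follows from one telescoping sum, one Cauchy--Schwarz estimate, and $t+1/t\geq2$. No analysis of the momentum vector or of Adam's preconditioner is required. To explain the observed differences between the optimizers through $\VI(K,\bt)$, one needs upper bounds below $G\,\Dist(\bt)$, together with lower bounds having the same dependence on $b$. The identity in \cite[Lemma 1]{alacaoglu} is a natural starting point for the upper bounds.

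\appendix
\section{Appendix: Proof of Theorem \ref{thm:1}}\label{app}

\subsection{Lemma}
\begin{lem}\label{lem:1}
For each of the three optimizers, part (i) of Theorem \ref{thm:1} implies parts (ii) and (iii).
\end{lem}

\begin{proof}
Put $\delta:=\epsilon-C_3$. We have $C_1,C_2\geq0$, so the hypothesis $b>C_2/\delta>0$ gives $C_2>0$, $\delta>0$, and $t:=\delta b/C_2-1>0$. If $K\geq K(b)=C_1/(\delta-C_2/b)$, then $C_1/K+C_2/b\leq\delta$, and (i) yields $\VI(K,\bt)\leq\epsilon$.

Substituting $b=C_2(1+t)/\delta$ into \eqref{K} gives
\begin{align*}
K(b)=\frac{C_1}{\delta}\left(1+\frac1t\right),\qquad
K(b)b=\frac{C_1C_2}{\delta^2}\left(2+t+\frac1t\right).
\end{align*}
Here $t$ is an increasing affine function of $b$, and $1/t$ is convex and decreasing for $t>0$. Hence $K(b)$ is convex and decreasing, and $K(b)b$ is convex. Finally, $t+1/t\geq2$, with equality at $t=1$, that is, at $b=2C_2/\delta$. This gives \eqref{cbs}.
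\end{proof}

\subsection{SGD}
\begin{proof}[Proof of (i) for SGD]
Put $\bm x_k:=\bt_k-\bt$ and $\bm e_k:=\bm g_k-\nabla f(\bt_k)$. All expectations below are finite by (A1) and (A2). By (C2) and (C3), conditionally on $\bt_k$, the vector $\bm e_k$ is an average of $b$ independent centered vectors, each with second moment at most $\sigma^2$. Thus $\E[\bm e_k\mid\bt_k]=\bm0$ and $\E[\|\bm e_k\|^2]\leq\sigma^2/b$. Since $\bm x_{k+1}=\bm x_k-\alpha\nabla f(\bt_k)-\alpha\bm e_k$ and $\|\nabla f(\bt_k)\|\leq G$,
\begin{align*}
\E\left[\|\bm x_{k+1}\|^2\right]
&=\E\left[\|\bm x_k-\alpha\nabla f(\bt_k)\|^2\right]+\alpha^2\E\left[\|\bm e_k\|^2\right]\\
&\leq\E\left[\|\bm x_k\|^2\right]-2\alpha\E\left[\nabla f(\bt_k)^\top\bm x_k\right]
+\alpha^2\left(G^2+\frac{\sigma^2}{b}\right).
\end{align*}
Sum over $k\in[K]$, use $\E[\|\bm x_{K+1}\|^2]\geq0$, and divide by $2\alpha K$ to get
\[
\VI(K,\bt)\leq\frac{\E[\|\bt_1-\bt\|^2]}{2\alpha K}+\frac{\sigma^2\alpha}{2b}+\frac{G^2\alpha}{2}.\qedhere
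\]
\end{proof}

\subsection{Momentum and Adam}
\begin{proof}[Proof of (i) for Momentum and Adam]
By the Cauchy--Schwarz inequality, (A1), and (A2), we have $\nabla f(\bt_k)^\top(\bt_k-\bt)\leq G\,\Dist(\bt)$ almost surely for every $k$. Since $0<\beta_1<1$, all terms in \eqref{h} and in the definitions of $C_1,C_2,C_3$ are nonnegative. Therefore
\[
\VI(K,\bt)\leq G\,\Dist(\bt)
<\frac{\sqrt{\sigma^2+G^2}}{\beta_1}\,\Dist(\bt)
\leq\frac{h(\beta_1)}{2}
\leq\frac{C_1}{K}+\frac{C_2}{b}+C_3.\qedhere
\]
\end{proof}

Together with Lemma \ref{lem:1}, this proves Theorem \ref{thm:1}.

\end{document}
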